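\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered,algosection]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bfseries Horizon-Independent Complexity of\\ Regularized Interior Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iteration bounds for interior point methods in constrained optimal control grow with the square root of the horizon.
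This paper shows that regularization removes this dependence.
Consider a regularized problem with condition number $\kappa$ and arbitrary convex stage constraints with barrier parameter $\vartheta$.
Taking one Newton step per barrier subproblem, the largest stagewise error is reduced from $R$ to $\varepsilon$ in $O(\sqrt{\vartheta}\,\kappa^{1/4}\ln(\vartheta\kappa R/\varepsilon))$ steps, whatever the horizon.
The initial guess need not be feasible or centered, and neither a constraint qualification nor strict complementarity is assumed.
The result is global for convex linear-quadratic problems.
For nonlinear ones it holds in a neighborhood whose size does not depend on the horizon.
We derive horizon-independent bounds for the original problem, which are logarithmic in the accuracy under an error bound.
Finally, explicit examples show that the factor $\kappa^{1/4}$ is optimal for methods that follow the central path in a two-sided neighborhood, and that without regularization such methods cannot avoid the square root of the horizon.
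\end{abstract}
{\small\noindent\textbf{AMS MSC.} 65K05, 90C06, 90C51, 90C60, 93B45}

\section{Introduction}

A model predictive controller (MPC) has to solve an optimization problem within each sampling period, and so its designer needs to know how the effort scales with the prediction horizon $N$.
For interior point (IP) methods, half of the answer is classical: one Newton step costs $O(N)$ operations \cite{rao}.
The other half concerns the number of steps.
This is small in practice \cite{rao,wangboyd}, but the theory of \cite{renegar,nn} bounds it only by a multiple of $\sqrt N$.
The same factor appears in execution time certificates for MPC \cite{wubraatz}, and recent solvers with linear cost per step make no claim about the number of steps \cite{chainsdp}.

We study problems of the form
\begin{equation}\label{eq:P}\tag{P}
\minimize_{x=(x_t)_{t\in\T}}\quad f(x)\qquad\text{subject to}\quad c(x)=0,\quad x_t\in X_t\quad(t\in\T),
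\end{equation}
where $\T$ is a set of $N$ stages, each $X_t$ is closed and convex, and $f$ and $c$ couple only neighboring stages.
In optimal control, $x_t$ collects the state and input at time $t$, the equations $c(x)=0$ contain the dynamics, and $X_t$ describes hard state and input constraints.

De Marchi \cite{demarchi} proposed to merge an augmented Lagrangian loop with a barrier loop, aiming at control problems that are degenerate or infeasible and come with a warm start.
The analysis in that work is asymptotic.
For convex quadratic programs, related schemes appear in \cite{friedlander,pougkakiotis,cipolla}, and the complexity analysis of \cite{pougkakiotis} shows that regularization preserves a polynomial dependence on the problem size.
Here we show that it eliminates the dependence altogether.
Our results are as follows.
\begin{itemize}
\item The barrier parameter $\vartheta N$ in the classical bound can be replaced by a weighted count of the constraints near a single stage (Theorem~\ref{thm:main}).
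For convex linear-quadratic control with primal and dual regularization $\sigma$ and $\rho$, the factor $\sqrt N$ becomes $(\sigma\rho)^{-1/4}$.
The logarithmic factor involves only the stagewise error of the initial guess, so the bound also certifies warm starts.
\item The original linear-quadratic problem can be solved to a given stagewise accuracy in a number of steps that does not depend on $N$ (Theorem~\ref{thm:original}).
Under an error bound the regularization stays fixed and $O(\ln(1/\varepsilon))$ steps suffice.
This covers stable plants with hard input constraints and soft state constraints.
\item The factor $(\sigma\rho)^{-1/4}$ is sharp, and without regularization $\Omega(\sqrt N)$ steps are needed, for every method that stays in a two-sided neighborhood of the central path (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no earlier horizon-independent iteration bound for an IP method on such problems.
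Fast gradient methods have certificates that depend on the condition number $\kappa$ through $\kappa^{1/2}$ \cite{richter}, which for them is optimal already on tridiagonal problems \cite[\S2.1.4]{nesterov}.
The dependence obtained here is $\kappa^{1/4}$.
The weighted method of \cite{leesidford} replaces the dimension by the rank, which is still proportional to $N$.
The algorithm of \cite{dly} solves linear programs of bounded treewidth in nearly linear time, and asymptotically needs fewer operations than ours when the regularization is very small.
It does so by using data structures to make its roughly $\sqrt N$ iterations cheap.

The proof rests on exponential weights, a device due to Combes and Thomas \cite{combes}; see also \cite{demko}.
The closest work in optimization establishes exponential decay of sensitivity at a solution, under uniform regularity assumptions \cite{naanitescu,shin}.
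We use such weights to define the neighborhood of the central path, and the resulting estimates hold for all values of the barrier Hessians.
Warm-start bounds for IP methods go back to \cite{yildirim}, where they depend on stored iterates and on condition measures; see \cite{rothberg,aslani} for recent computational approaches.

\paragraph*{Outline}
Section~\ref{sec:notions} fixes the stationarity concepts and introduces the local norm.
The method is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:analysis}.
Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusion} discusses what remains open.

\paragraph*{Notation}
Euclidean and spectral norms are denoted by $\norm{\cdot}$.
Vectors and matrices are partitioned by stages.
We write $\norm{u}_\infty:=\max_t\norm{u_t}$ and
\[
[K]:=\max\Big\{\max_t\sum_s\norm{K_{ts}},\ \max_s\sum_t\norm{K_{ts}}\Big\}.
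\]
Then $\norm{Ku}_\infty\le[K]\norm{u}_\infty$, and $\norm K\le[K]$ by the Schur test.
The projection onto $X:=\prod_tX_t$ is $\Pi_X$, and its normal cone is $N_X$.
Constants in $O(\cdot)$ are absolute.

\section{Stationarity and Locality}\label{sec:notions}

To compare problems with different horizons, we measure accuracy per stage.

\begin{defn}[Approximate KKT stationarity]
The residual of a pair $w=(x,y)$ is
\[
r(w):=\big(x-\Pi_X(x-\nabla f(x)-\nabla c(x)^\top y),\ -c(x)\big).
\]
The pair is \emph{$\varepsilon$-KKT} if $\norm{r(w)}_\infty\le\varepsilon$, and \emph{$\varepsilon$-KKT in the mean} if $\norm{r(w)}\le\varepsilon\sqrt N$.
For $\varepsilon=0$ it is a \emph{KKT pair}.
\end{defn}

The set $\T$ carries a metric $\dist$.
The \emph{control case} is $\T=\{1,\dots,N\}$ with $\dist(s,t)=|s-t|$.

\begin{defn}[Locality]
A block matrix $K$ is \emph{local} if $K_{ts}=0$ whenever $\dist(s,t)>1$.
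\end{defn}

We suppose that $\nabla^2f$ is local and that $c=(c_t)_{t\in\T}$, where $c_t$ depends only on stages in a set of diameter at most one containing $t$.
Dynamics linking $x_t$ to $x_{t+1}$ are of this type.

\begin{defn}[Local norm]
For a rate $a\in(0,\frac12]$ and a stage $i$, let $\omega_{it}:=e^{-2a\dist(i,t)}$ and
\[
\ip uv_i:=\sum_t\omega_{it}\ip{u_t}{v_t},\qquad \norm u_i^2:=\ip uu_i,\qquad \norm u_\loc:=\max_i\norm u_i .
\]
The \emph{local volume} is $V:=\max_i\sum_t\omega_{it}$.
\end{defn}

Clearly $\norm u_\infty\le\norm u_\loc\le\sqrt V\norm u_\infty$ and $1\le V\le N$.
In the control case, summing a geometric series gives $V\le1+1/a$.
The next lemma says that local matrices are hardly affected by the weights.

\begin{lem}\label{lem:weights}
Let $K$ be local and $i\in\T$.
Let $W$ multiply the $t$-th block of a vector by $\sqrt{\omega_{it}}$.
\begin{enumerate}[label=(\roman*)]
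\item We have $\norm{WKW^{-1}-K}\le\frac32a[K]$. In particular, $\norm{Ku}_i\le2[K]\norm u_i$ and
\[
|\ip u{K^\top v}_i-\ip v{Ku}_i|\le3a[K]\norm u_i\norm v_i .
\]
\item If $K$ is symmetric and $K\succeq\alpha I$, then $\ip u{Ku}_i\ge(\alpha-a^2[K])\norm u_i^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The blocks of $WKW^{-1}$ are $e^{d_{ts}}K_{ts}$ with $d_{ts}=a(\dist(i,s)-\dist(i,t))$.
By the triangle inequality, $|d_{ts}|\le a$ whenever $K_{ts}\ne0$.
Since $e^a-1\le\frac32a$, the Schur test gives the first inequality in (i).
The other two follow by applying it to $K$ and $K^\top$, with the vectors $Wu$ and $Wv$.
If $K$ is symmetric, the symmetric part of $WKW^{-1}$ has blocks $\cosh(d_{ts})K_{ts}$.
Its distance from $K$ is at most $(\cosh a-1)[K]\le a^2[K]$, which proves (ii).
\end{proof}

\section{Approach and Algorithm}\label{sec:method}

Given estimates $\hat x,\hat y$ and parameters $\sigma\ge0$, $\rho>0$, the regularized problem is
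\begin{equation}\label{eq:reg}
\minimize_{x\in X}\quad\Phi(x):=f(x)+\frac\sigma2\norm{x-\hat x}^2+\frac1{2\rho}\norm{c(x)+\rho\hat y}^2 .
\end{equation}
This is the subproblem of \cite{demarchi} with the primal proximal term made explicit.
It is feasible even if \eqref{eq:P} is not, and $\nabla^2\Phi$ is local.

Let $b_t$ be a $\vartheta$-self-concordant barrier for $X_t$, with $\vartheta\ge1$.
For instance, $\vartheta$ linear inequalities have the usual logarithmic barrier, and free variables need no barrier term.
The method is given bounds $\nabla^2\Phi\succeq\alpha I$ and $[\nabla^2\Phi]\le L$ with $0<\alpha\le L$, and a bound $D>0$ on the error of $\hat x$ in the local norm.
We set
\begin{equation}\label{eq:param}
\kappa:=\frac L\alpha,\qquad a:=\frac1{2\sqrt\kappa},\qquad\nu:=\vartheta V,\qquad\gamma:=\frac\nu{D^2}.
\end{equation}
The number $\nu$ will take the place of the barrier parameter.
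In the control case,
\begin{equation}\label{eq:nu}
V\le\min\{N,\,3\sqrt\kappa\}.
\end{equation}

In order to start from $\hat x$, we add a quadratic term to the barrier, in the spirit of the augmented barriers of \cite{nesterovvial}:
\[
B(x):=\sum_tb_t(x_t)+\frac\gamma2\norm{x-\hat x}^2,\qquad F_\mu(x):=\frac1\mu\Phi(x)+B(x).
\]
The Hessian $G(x):=\nabla^2B(x)$ is block diagonal, with blocks $G_t(x)\succeq\gamma I$.
Centrality is measured by
\[
\lambda(x,\mu):=\norm{\nabla F_\mu(x)}^*_x,\qquad\text{where}\quad\norm g^*_x:=\norm{G(x)^{-1/2}g}_\loc .
\]
Note that $\norm g_x^*\le\norm g_\loc D/\sqrt\nu$.
The usual Newton decrement adds up the errors of all stages.
In contrast, $\lambda$ lets distant parts of the horizon be off center at the same time, and this is what permits longer steps.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Regularized IP method with local centrality}\label{alg}
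\KwData{problem \eqref{eq:reg}, parameters \eqref{eq:param}, $\theta=1/(60\sqrt\nu)$}
Set $\mu_0\gets50LD^2$\;
Set $x^0\gets\argmin_x\ \mu_0^{-1}\ip{\nabla\Phi(\hat x)}x+B(x)$\label{step:init}\;
\For{$k=0,1,2,\ldots$}{
Set $x^{k+1}\gets x^k-\nabla^2F_{\mu_k}(x^k)^{-1}\nabla F_{\mu_k}(x^k)$\label{step:newton}\;
Select $\mu_{k+1}\in(0,\mu_k/(1+\theta)]$ with $\lambda(x^{k+1},\mu_{k+1})\le1/5$\label{step:mu}\;
}
\end{algorithm}

Step~\ref{step:init} splits into one strongly convex problem per stage.
For sign constraints it amounts to solving scalar quadratic equations.
We will see that $\mu_k/(1+\theta)$ is always admissible at Step~\ref{step:mu}, so $\lambda$ has to be evaluated only if a larger reduction is attempted.
With $y=\hat y+c(x)/\rho$ and $\mathcal L(x,y)=f(x)+\ip y{c(x)}$, Step~\ref{step:newton} solves a regularized system of the kind discussed in \cite{demarchi},
\[
\begin{bmatrix}\nabla^2_{xx}\mathcal L(x,y)+\sigma I+\mu G(x)&\nabla c(x)^\top\\ \nabla c(x)&-\rho I\end{bmatrix}
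\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=-\begin{bmatrix}\mu\nabla F_\mu(x)\\0\end{bmatrix}.
\]
In the control case with fixed stage dimension, this takes $O(N)$ operations.

\section{Convergence Analysis}\label{sec:analysis}

We first analyze Algorithm~\ref{alg} under the following assumptions.
\begin{enumerate}[label=(\textsc{a}\arabic*)]
\item The point $x^*\in X$ is stationary for \eqref{eq:reg}, that is, $\ip{\nabla\Phi(x^*)}{x-x^*}\ge0$ for all $x\in X$. Moreover, $\norm{\hat x-x^*}_\loc\le D$.
\item On $\mathcal B:=\{x\mid\norm{x-x^*}_\infty\le5D\}$, the function $\Phi$ is twice continuously differentiable, with $\nabla^2\Phi\succeq\alpha I$ and $[\nabla^2\Phi]\le L$.
\item For all $x,x'\in\mathcal B$ we have $[\nabla^2\Phi(x)-\nabla^2\Phi(x')]\le M\norm{x-x'}_\infty$, where $MD\le\alpha$.
\end{enumerate}
Suppose that $f$ is convex quadratic, $c$ is affine and $\sigma>0$.
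Then $M=0$, and the assumptions hold for every $\hat x$ and every valid error bound $D$.
In the nonconvex case they ask for a positive definite augmented Hessian and a guess that is good at each stage.
They place no condition on the rank of $\nabla c$ or on the active constraints.

By Lemma~\ref{lem:weights} and \eqref{eq:param}, any Hessian $H$ of $\Phi$ on $\mathcal B$, and any average of such Hessians, satisfies
\begin{equation}\label{eq:H}
\ip u{Hu}_i\ge\tfrac\alpha2\norm u_i^2,\qquad\norm{Hu}_i\le2L\norm u_i\qquad\text{for all }u\text{ and }i.
\end{equation}

We recall some standard facts from \cite[Ch.~2]{nn} and \cite[\S\S4.1--4.2]{nesterov}.
Let $b$ be self-concordant, $|h|_x:=(h^\top\nabla^2b(x)h)^{1/2}$, and $r=|h|_x$.
If $r<1$, then $x+h$ lies in the domain of $b$ and
\begin{equation}\label{eq:sc1}
(1-r)^2\nabla^2b(x)\preceq\nabla^2b(x+h)\preceq(1-r)^{-2}\nabla^2b(x).
\end{equation}
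For any $x+h$ in the domain, $\ip{\nabla b(x+h)-\nabla b(x)}h\ge r^2/(1+r)$.
If $b$ is a $\vartheta$-self-concordant barrier, then also $|\ip{\nabla b(x)}h|\le\sqrt\vartheta\,r$, and $\ip{\nabla b(x)}{x'-x}\le\vartheta$ for every $x'$ in the closure of the domain.

Take $h=(x'-x)/2$ and apply the last inequality at $x+h$.
This gives $\ip{\nabla b(x)}h\le\vartheta-r^2/(1+r)\le\vartheta+1-r$, and hence
\begin{equation}\label{eq:sc2}
\ip{\nabla b(x)}{x'-x}+|x'-x|_x\le4\vartheta .
\end{equation}

We begin by showing that local centrality controls the error at every stage, and that the starting point is centered.

\begin{lem}\label{lem:central}
Let $x\in\mathcal B\cap\interior X$ and $\lambda(x,\mu)\le1$. Then
\[
\norm{x-x^*}_\loc\le\min\big\{4D,\sqrt{10\nu\mu/\alpha}\big\}\qquad\text{and}\qquad\norm{\nabla B(x)}_x^*\le6\sqrt\nu .
\]
Furthermore, $x^0\in\mathcal B\cap\interior X$ and $\lambda(x^0,\mu_0)\le1/5$.
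\end{lem}

\begin{proof}
Consider any $x\in\interior X$ and any vector $v$ such that $g:=v/\mu+\nabla B(x)$ has norm $\lambda:=\norm g_x^*\le1$.
Fix $i$, and put $e:=x-x^*$, $E:=\norm e_i/D$ and $\lambda_t:=\norm{G_t(x)^{-1/2}g_t}\le1$.
We have $\ip{g_t}{e_t}\le\lambda_t(|e_t|_{x_t}+\sqrt\gamma\norm{e_t})$, where the seminorm is that of $b_t$.
Thus \eqref{eq:sc2} yields
\[
\ip{g_t-\nabla b_t(x_t)}{e_t}\le4\vartheta+\lambda_t\sqrt\gamma\norm{e_t}.
\]
Summing with the weights $\omega_{it}$ and using the Cauchy--Schwarz inequality and $\nu\ge1$,
\[
\mu^{-1}\ip ve_i+\gamma\ip{x-\hat x}e_i\le4\nu+\lambda\nu E .
\]
Since $X$ is a product, stationarity of $x^*$ holds stage by stage, and so $\ip{\nabla\Phi(x^*)}e_i\ge0$.
Also $\gamma\ip{x-\hat x}e_i\ge\nu(E^2-E)$ by (\textsc{a}1).
Therefore
\begin{equation}\label{eq:energy}
\mu^{-1}\ip{v-\nabla\Phi(x^*)}e_i\le\nu\big(4+(1+\lambda)E-E^2\big).
\end{equation}

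For the first claim take $v=\nabla\Phi(x)$.
By \eqref{eq:H}, the left side is at least $\alpha\norm e_i^2/(2\mu)$.
The right side is at most $\nu(4+2E-E^2)\le5\nu$.
Hence $E\le4$ and $\norm e_i^2\le10\nu\mu/\alpha$.
It follows that $\norm{x-\hat x}_\loc\le5D$, and so $\norm{\nabla B(x)}^*_x\le\sqrt{\vartheta V}+5D\sqrt\gamma=6\sqrt\nu$.

For the second claim take $x=x^0$, $\mu=\mu_0$ and $v=\nabla\Phi(\hat x)$, so that $\lambda=0$.
By \eqref{eq:H}, the left side of \eqref{eq:energy} is at least $-2LD^2E/\mu_0\ge-\nu E$.
Again $E\le4$, and so $x^0\in\mathcal B$.
Finally, $\nabla F_{\mu_0}(x^0)=(\nabla\Phi(x^0)-\nabla\Phi(\hat x))/\mu_0$, whence
\[
\lambda(x^0,\mu_0)\le\frac{2L\cdot5D}{\mu_0}\cdot\frac D{\sqrt\nu}\le\frac15 .\qedhere
\]
\end{proof}

Next, Newton's method converges quadratically in the local norm.
The barrier Hessians commute with the weights, so their ill-conditioning plays no role.

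\begin{lem}\label{lem:newton}
Let $x\in\mathcal B\cap\interior X$ and $\lambda:=\lambda(x,\mu)\le1/5$.
Then the Newton iterate $x^+$ for $F_\mu$ lies in $\mathcal B\cap\interior X$, and
\[
\lambda(x^+,\mu)\le\frac{\lambda^2}{(1-\lambda)^2}+\frac{\lambda^2}2\le\frac1{12}.
\]
\end{lem}

\begin{proof}
Write $G=G(x)$, $H=\nabla^2\Phi(x)$ and $\Delta=x^+-x$, so that $(H/\mu+G)\Delta=-\nabla F_\mu(x)$.
Fix $i$ and put $s:=\norm{G^{1/2}\Delta}_i$.
Since $G$ is block diagonal, $\ip\Delta{G\Delta}_i=s^2$.
Taking the weighted inner product of the Newton equation with $\Delta$ and using \eqref{eq:H}, we obtain
\[
\frac\alpha{2\mu}\norm\Delta_i^2+s^2\le\lambda s .
\]
As $i$ is arbitrary and $\lambda s-s^2\le\lambda^2/4$,
\begin{equation}\label{eq:step}
\norm{G^{1/2}\Delta}_\loc\le\lambda,\qquad\norm\Delta_\loc^2\le\frac{\mu\lambda^2}{2\alpha}.
\end{equation}
In particular, $r_t:=\norm{G_t^{1/2}\Delta_t}\le\lambda<1$ for every $t$, and so $x^+\in\interior X$.
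Also $\norm\Delta_\infty\le\lambda/\sqrt\gamma\le D$, and so $x^+\in\mathcal B$ by Lemma~\ref{lem:central}.

The new gradient is $\nabla F_\mu(x^+)=g'+g''/\mu$, where
\[
g':=\nabla B(x^+)-\nabla B(x)-G\Delta,\qquad g'':=\nabla\Phi(x^+)-\nabla\Phi(x)-H\Delta .
\]
Each stage term of $B$ is self-concordant.
Integrating \eqref{eq:sc1} along the step gives $\norm{G_t^{-1/2}g_t'}\le r_t^2/(1-r_t)$.
Passing from $G_t(x)$ to $G_t(x^+)$ costs another factor $(1-r_t)^{-1}$.
Bounding one factor $r_t$ by $\lambda$ and using \eqref{eq:step} for the other, we get $\norm{g'}^*_{x^+}\le\lambda^2/(1-\lambda)^2$.

By (\textsc{a}3), $g''=K\Delta$ for a local matrix with $[K]\le M\norm\Delta_\infty/2$.
Lemma~\ref{lem:weights}(i) and \eqref{eq:step} give $\norm{g''}_\loc\le M\mu\lambda^2/(2\alpha)$.
Hence $\norm{g''/\mu}^*_{x^+}\le MD\lambda^2/(2\alpha)\le\lambda^2/2$.
\end{proof}

We can now state the main result.

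\begin{thm}\label{thm:main}
Under (\textsc{a}1)--(\textsc{a}3), Algorithm~\ref{alg} is well defined, and the choice $\mu_{k+1}=\mu_k/(1+\theta)$ is always admissible.
The iterates lie in $\interior X$ and satisfy $\norm{x^k-x^*}_\infty\le\varepsilon$ for all
\[
k\ge122\sqrt\nu\,\ln\frac{23\sqrt{\kappa\nu}\,D}\varepsilon .
\]
In the control case, let $\norm{\hat x-x^*}_\infty\le R$, $D=\sqrt VR$ and $\varepsilon\le R$.
Then the number of Newton steps is
\[
O\Big(\sqrt\vartheta\,\min\{\sqrt N,\kappa^{1/4}\}\,\ln\frac{2\vartheta\kappa R}\varepsilon\Big).
\]
\end{thm}

\begin{proof}
We show by induction that $x^k\in\mathcal B\cap\interior X$ and $\lambda(x^k,\mu_k)\le1/5$.
Lemma~\ref{lem:central} covers $k=0$.
If the claim holds for $k$, then Lemma~\ref{lem:newton} gives $x^{k+1}\in\mathcal B\cap\interior X$ and $\lambda(x^{k+1},\mu_k)\le1/12$.
From the identity $\nabla F_{\mu/(1+\theta)}=(1+\theta)\nabla F_\mu-\theta\nabla B$ and Lemma~\ref{lem:central},
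\[
\lambda\Big(x^{k+1},\frac{\mu_k}{1+\theta}\Big)\le\frac{1+\theta}{12}+6\theta\sqrt\nu\le\frac15 .
\]
So Step~\ref{step:mu} can be carried out, and the induction is complete.
Lemma~\ref{lem:central} now gives
\[
\norm{x^k-x^*}_\infty^2\le10\nu\mu_k/\alpha\le500\,\kappa\nu D^2(1+\theta)^{-k}.
\]
Since $\ln(1+\theta)\ge1/(61\sqrt\nu)$, the first bound follows.
The second follows from \eqref{eq:nu}.
\end{proof}

The theorem is not limited to time horizons.
On a grid of fixed dimension $d$, the volume $V$ is at most a constant times $\kappa^{d/2}$, regardless of the size of the grid.
Nor is the mechanism limited to short steps.

\begin{rem}[Long primal-dual steps]
Let $\Phi$ be quadratic with Hessian $H$, and let $X$ be the nonnegative orthant with at most $\vartheta$ variables per stage.
Let $x>0$ and $s=\nabla\Phi(x)$ satisfy $\mu/\Gamma\le x_js_j\le\Gamma\mu$ for every scalar index $j$, where $\Gamma\ge2$.
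The usual long-step direction solves $\Delta s=H\Delta x$ and $s_j\Delta x_j+x_j\Delta s_j=\mu/2-x_js_j$.
Put $p_j=\sqrt{s_j/x_j}\,\Delta x_j$ and $q_j=\sqrt{x_j/s_j}\,\Delta s_j$.
Then $(p_j+q_j)^2\le\Gamma\mu$, and $\ip pq_i\ge0$ by \eqref{eq:H}.
Hence $\norm p_i^2+\norm q_i^2\le\Gamma\nu\mu$ for all $i$, and $|\Delta x_j\Delta s_j|\le\Gamma\nu\mu/2$.
After a step of length $\tau$, the products are $(1-\tau)x_js_j+\tau\mu/2+\tau^2\Delta x_j\Delta s_j$.
For all $\tau\le1/(2\Gamma\nu)$ they satisfy the same two-sided bounds with $(1-\tau/2)\mu$ in place of $\mu$.
So the standard long-step method halves $\mu$ in $O(\Gamma\nu)$ steps, which is again independent of $N$.
\end{rem}

We now return to \eqref{eq:P}.
For the rest of this section we consider the control case with
\begin{equation}\label{eq:LQ}
f(x)=\tfrac12x^\top Qx+q^\top x,\qquad c(x)=Ax-h,\qquad Q\succeq0,\quad[Q]\le1,\quad[A]\le1 .
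\end{equation}
The KKT pairs are the zeros of the monotone operator
\[
\MM(x,y):=\big(Qx+q+A^\top y+N_X(x),\ h-Ax\big).
\]
Take $\sigma=\rho$ and $\hat w=(\hat x,\hat y)$.
Let $w^*=(x^*,y^*)$, where $x^*$ solves \eqref{eq:reg} and $y^*=\hat y+c(x^*)/\rho$.
Then
\[
p:=\rho(\hat w-w^*)\in\MM(w^*),
\]
so that $w^*$ is one step of the proximal method of multipliers \cite{rockafellar}.
This step is nonexpansive in the Euclidean norm.
We need a stagewise version of that property.

\begin{prop}\label{prop:prox}
Let $0<\rho\le\alpha\le1$ and $Q+\rho I\succeq\alpha I$.
Suppose that $\norm{\hat w-w^\circ}_\infty\le R$ for some KKT pair $w^\circ$.
Then
\[
\norm p_\infty\le10\rho(\alpha\rho)^{-1/4}R,\qquad\norm p\le\rho R\sqrt N .
\]
For $\eta\in(0,R]$, Algorithm~\ref{alg} yields a pair $w$ with $\norm{w-w^*}_\infty\le\eta$ in
\[
O\Big(\sqrt\vartheta\,(\alpha\rho)^{-1/4}\ln\frac{2\vartheta R}{\rho\eta}\Big)\quad\text{steps.}
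\]
\end{prop}

\begin{proof}
The Hessian of $\Phi$ is $Q+\rho I+A^\top A/\rho$, so we may take $L=3/\rho$ and $M=0$.
Then $a^2=\alpha\rho/12$, and $4\sqrt V\le10(\alpha\rho)^{-1/4}$ by \eqref{eq:nu}.
Let $e=(e_x,e_y):=w^*-w^\circ$ and $\hat e:=\hat w-w^\circ$.
The normal cone is monotone stage by stage, and so
\[
\ip{e_x}{(Q+\rho I)e_x}_i+\ip{e_x}{A^\top e_y}_i-\ip{e_y}{Ae_x}_i+\rho\norm{e_y}_i^2\le\rho\ip e{\hat e}_i .
\]
By Lemma~\ref{lem:weights}, the first term is at least $(\alpha-2a^2)\norm{e_x}_i^2\ge\frac56\alpha\norm{e_x}_i^2$.
The next two terms together are at least
\[
-3a\norm{e_x}_i\norm{e_y}_i\ge-\tfrac\alpha2\norm{e_x}_i^2-\tfrac\rho2\norm{e_y}_i^2 .
\]
Thus the left side is at least $\frac\rho3\norm e_i^2$, and $\norm e_i\le3\norm{\hat e}_i$.
It follows that
\[
\norm{\hat w-w^*}_\loc\le4\sqrt VR\le D:=10(\alpha\rho)^{-1/4}R .
\]
This proves the first bound on $p$ and verifies (\textsc{a}1).
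Without weights, the same monotonicity inequality reads $\norm e^2\le\ip e{\hat e}$.
Hence $\norm{\hat e-e}\le\norm{\hat e}\le R\sqrt N$, which is the second bound.
Finally, use Theorem~\ref{thm:main} to find $x$ with $\norm{x-x^*}_\infty\le\rho\eta/2$, and set $y=\hat y+c(x)/\rho$.
\end{proof}

In the next statement, $\tilde O$ hides one factor $\ln(2\vartheta R/\varepsilon)$.

\begin{thm}\label{thm:original}
Consider \eqref{eq:P} with \eqref{eq:LQ}.
Let $\norm{\hat w-w^\circ}_\infty\le R$ for some KKT pair $w^\circ$, and let $0<\varepsilon\le R$.
The following numbers of Newton steps suffice for every horizon $N$.
\begin{enumerate}[label=(\roman*)]
\item An $\varepsilon$-KKT pair is found in $\tilde O(\sqrt\vartheta\,R/\varepsilon)$ steps, and an $\varepsilon$-KKT pair in the mean in $\tilde O(\sqrt\vartheta\,(R/\varepsilon)^{1/2})$ steps.
\item If $Q\succeq\alpha I$ and $\varepsilon\le\alpha R$, these bounds improve to
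\[
\tilde O\Big(\sqrt\vartheta\,\Big(\frac R{\alpha\varepsilon}\Big)^{1/3}\Big)\qquad\text{and}\qquad\tilde O\Big(\sqrt\vartheta\,\Big(\frac R{\alpha\varepsilon}\Big)^{1/4}\Big).
\]
\item Suppose that the following error bound holds for some $C\ge1$ and $\delta\in(0,\infty]$: whenever $p\in\MM(w)$ and $\norm p_\infty\le\delta$, there is a KKT pair $w'$ with $\norm{w-w'}_\infty\le C\norm p_\infty$.
Fix $\rho=\min\{1/(40C),\,\delta/(10R)\}^2$.
Then a pair within stagewise distance $\varepsilon$ of a KKT pair is found in
\[
O\Big(\sqrt{\vartheta/\rho}\;\ln(\vartheta/\rho)\,\ln(2R/\varepsilon)\Big)\quad\text{steps.}
\]
\end{enumerate}
\end{thm}

\begin{proof}
The projection $\Pi_X$ is nonexpansive stage by stage.
Hence $p\in\MM(w^*)$ implies $\norm{r(w^*)_t}\le\norm{p_t}$ for all $t$, and $r$ is $5$-Lipschitz in $\norm\cdot_\infty$.
For (i) and (ii), it is therefore enough to apply Proposition~\ref{prop:prox} once, with $\eta=\varepsilon/10$ and with $\rho$ so small that $\norm p_\infty\le\varepsilon/2$ or $\norm p\le\varepsilon\sqrt N/2$, respectively.
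In (i) take $\alpha=\rho$, with $\rho=(\varepsilon/(20R))^2$ or $\rho=\varepsilon/(2R)$.
In (ii) take $\rho=\alpha^{1/3}(\varepsilon/(20R))^{4/3}$ or $\rho=\varepsilon/(2R)$; both values are at most $\alpha$.

For (iii), suppose that $\hat w$ is within distance $R'\le R$ of a KKT pair.
Apply Proposition~\ref{prop:prox} with $R'$, $\alpha=\rho$ and $\eta=R'/4$.
Then $\norm p_\infty\le10\sqrt\rho R'\le\min\{\delta,R'/(4C)\}$.
So $w^*$ is within $R'/4$ of a KKT pair, and $w$ is within $R'/2$.
Set $\hat w\gets w$ and repeat, $\lceil\log_2(R/\varepsilon)\rceil$ times in all.
\end{proof}

The error bound in (iii) allows nonunique solutions and multipliers.
Its constants may depend on $N$ in general, but they do not for a common class of MPC problems.

\begin{prop}\label{prop:eb}
Let $\alpha,\beta\in(0,1]$ and $Q\succeq\alpha I$, and let a KKT pair $w^\circ$ exist.
Let $A_\xi$ consist of the columns of $A$ that belong to a subvector $\xi$ of $x$ on which $X$ imposes no restriction.
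If $\norm{A_\xi^\top y}\ge\beta\norm y$ for all $y$, then the error bound holds with $\delta=\infty$ and a constant $C$ that depends only on $\alpha$ and $\beta$.
\end{prop}

\begin{proof}
Use weights with rate $a=\alpha\beta/30$.
For $p\in\MM(w)$ and $e=w-w^\circ$, put $P=\norm p_i$, $U=\norm{e_x}_i$ and $Y=\norm{e_y}_i$.
Normal vectors to $X$ vanish on $\xi$, so $A_\xi^\top e_y=p_\xi-(Qe_x)_\xi$.
Lemma~\ref{lem:weights}(i) then gives $\beta Y/2\le P+2U$.
As in Proposition~\ref{prop:prox}, monotonicity gives $(\alpha-a^2)U^2-3aUY\le P(U+Y)$.
Eliminating $Y$, we find
\[
\tfrac\alpha2U^2\le(2+4/\beta)PU+(2/\beta)P^2 .
\]
So $U$ and $Y$ are bounded by a multiple of $P$ that depends only on $\alpha$ and $\beta$.
It remains to note that $P\le\sqrt{1+1/a}\,\norm p_\infty$.
\end{proof}

For example, take a uniformly exponentially stable plant with strongly convex stage costs and hard convex input constraints.
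State constraints may be softened by free slack variables with a quadratic cost.
Let $\xi$ collect the states and these slacks.
Then $A_\xi$ is square and block triangular, and by stability its inverse is bounded uniformly in $N$.
Such problems are thus solved in a constant times $\ln(2R/\varepsilon)$ Newton steps, with a constant that does not depend on the horizon.

\section{Worst-Case Results}\label{sec:lower}

We now show that the dependence on $N$ and $\kappa$ in Theorem~\ref{thm:main} is a property of the central path itself.
Consider a linear program
\[
\minimize_{x\ge0}\quad q^\top x\qquad\text{subject to}\quad Ax=h .
\]

\begin{defn}[Path-following curve]
Let $\Gamma\ge1$ and $\delta\ge0$.
A pair $(x,\mu)$ with $x>0$ and $\mu>0$ is \emph{$(\Gamma,\delta)$-central} if there are vectors $y,s$ and diagonal matrices $\Sigma,P$ with entries in $[0,\delta]$ such that
\begin{equation}\label{eq:nbhd}
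q+A^\top y+\Sigma x=s,\qquad Ax-h=Py,\qquad\mu/\Gamma\le x_js_j\le\Gamma\mu\quad\text{for all }j .
\end{equation}
A \emph{$(\Gamma,\delta)$-curve} is a continuous curve of such pairs whose $x$-component is polygonal.
\end{defn}

This definition allows any search directions and step sizes.
It also allows any regularization up to level $\delta$, which may vary between components and iterations or be absent.

The curves traced by Algorithm~\ref{alg} are of this kind, for logarithmic barriers and $\hat w=0$.
Indeed, the proof of Lemma~\ref{lem:newton} shows that the centrality measure stays below $\frac14+\frac1{16}$ along each step.
It stays below $\frac15$ while $\mu$ is reduced, since it is convex in $1/\mu$.
Thus $d:=G(x)^{-1}\nabla F_\mu(x)$ satisfies $|d_j|\le x_j/2$.
Then \eqref{eq:nbhd} holds with $\Gamma=2$, $P=\rho I$, $s_j=\mu(1+d_j/x_j)/x_j$ and $\Sigma_{jj}=\sigma+\mu\gamma(1-d_j/x_j)$, provided that $\max\{\rho,\sigma+2\mu\gamma\}\le\delta$.

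Lower bounds for unregularized IP methods on general linear programs can be found in \cite{toddye,deza,allamigeon}.
As in \cite{allamigeon}, we count the segments of a polygonal curve.
The example below has a scalar state, and it is unaffected by regularization up to the level at which Theorem~\ref{thm:main} takes over.

\begin{thm}\label{thm:lower}
Let $\Gamma\ge1$, let $k,J$ be positive integers, and put $\delta=1/(100\Gamma^2k^2)$.
There is a linear program in the control case with $N=Jk^2$ stages, at most three variables per stage, and matrix entries in $\{0,\pm1\}$, with the following property.
Every $(\Gamma,\delta)$-curve from $\mu=3\Gamma$ to $\mu=3\Gamma(6\Gamma^2)^{-J}$ has at least $J\lfloor k/(48\Gamma^2)\rfloor$ segments.
\end{thm}

\begin{proof}
Let $\ell=24\Gamma^2$ and $m=\lfloor k/(2\ell)\rfloor$; we may assume that $m\ge1$.
Put $\tau_t=k+(t-\frac12)\ell$ for $t\le m$.
For $J=1$, the problem is to minimize
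\[
\frac1k\sum_{t=1}^{k^2}u_t+\sum_{t=1}^m(v_t^++v_t^-)
\]
over $u,v^\pm\ge0$, subject to
\[
u_{t+1}-u_t=0\quad(t<k^2),\qquad v_t^+-v_t^--u_t=-\tau_t\quad(t\le m).
\]
The idea is that the $k^2$ barrier terms of the state act together and drive it across the $m$ set points $\tau_t$, one after another.

Denote the multipliers of the two groups of constraints by $y_t$ and $z_t$.
Set $y_0=y_{k^2}=0$, and $z_t=0$ for $t>m$.
Consider a central pair with $1/(2\Gamma)\le\mu\le3\Gamma$, so that all products $x_js_j$ are at most $3\Gamma^2$.
The dual equations in \eqref{eq:nbhd} read
\begin{equation}\label{eq:dual}
s_t=\tfrac1k+y_{t-1}-y_t-z_t+\sigma_tu_t,\qquad s_t^\pm=1\pm z_t+\sigma_t^\pm v_t^\pm,
\end{equation}
with $\sigma_t,\sigma_t^\pm\in[0,\delta]$.

\emph{The multipliers are bounded.}
Suppose that $z_t>2$.
Then $s_t^+>1$, so $v_t^+\le3\Gamma^2$, and the primal equation gives $v_t^-\le v_t^++\tau_t\le3\Gamma^2+2k<1/\delta$.
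This makes $s_t^-$ negative, which is impossible.
Hence $z_t\le2$.
Multiplying the first equation of \eqref{eq:nbhd} by $x$ and using the second, we obtain
\[
q^\top x\le x^\top s+\sum_{t\le m}\tau_tz_t\le6\Gamma^2k^2+3km\le7\Gamma^2k^2 .
\]
Thus $\sigma_t^+v_t^+\le1$, which together with $s_t^+>0$ gives $|z_t|\le2$.
It also follows that $\sum_t\sigma_tu_t\le0.07k$ and $\sum_t|z_t|\le k/24$.
Summing the first equation of \eqref{eq:dual} over all stages, and then over the first $t$ stages, yields
\[
\tfrac34k\le\sum_ts_t\le\tfrac32k,\qquad|y_t|\le2k .
\]

\emph{The state crosses all set points.}
The primal equations give $|u_{t+1}-u_t|\le2\delta k$.
Therefore $|u_t-u_1|\le k/50$ for all $t$, and $|u_t-u_1|\le1$ for $t\le m$.
Some $s_t$ is at least $3/(4k)$ and some $s_t$ is at most $3/(2k)$.
By the bounds on $u_ts_t$,
\[
\frac{2\mu k}{3\Gamma}-\frac k{50}\le u_1\le\frac{4\Gamma\mu k}3+\frac k{50}.
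\]
So $u_1>3k/2$ when $\mu=3\Gamma$, and $u_1<k$ when $\mu=1/(2\Gamma)$.
Take an arc of the curve on which $\mu$ passes from the first value to the second and stays between them.
Along this arc, $u_1$ crosses each of the $m$ disjoint intervals $I_t=(\tau_t-\ell/2,\tau_t+\ell/2)\subset[k,3k/2]$.

\emph{Each crossing needs a vertex.}
Since $s_t^++s_t^-\ge2$, we have $\min\{v_t^+,v_t^-\}\le3\Gamma^2$.
Also $v_t^+-v_t^-$ differs from $u_1-\tau_t$ by at most $1+2\delta\le2$.
Hence
\[
|u_1-\tau_t|-2\le v_t^++v_t^-\le|u_1-\tau_t|+2+6\Gamma^2 .
\]
Suppose that a single segment crosses $I_t$.
On that segment, $v_t^++v_t^-$ is an affine function of $u_1$.
It is at least $12\Gamma^2-2$ at both ends of $I_t$ and at most $6\Gamma^2+2$ at the midpoint, a contradiction.
So the arc has an interior vertex with $u_1\in I_t$ for every $t\le m$.

For general $J$, concatenate $J$ uncoupled copies of the problem, and multiply the data $q,h$ of copy $j=0,\dots,J-1$ by $(6\Gamma^2)^{-j/2}$.
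By homogeneity of \eqref{eq:nbhd}, copy $j$ forces $m$ vertices on an arc along which $\mu$ traverses $(6\Gamma^2)^{-j}[1/(2\Gamma),3\Gamma]$.
These ranges do not overlap, so the arcs can be chosen with disjoint interiors.
\end{proof}

Fix $\Gamma$.
For $J=1$, Theorem~\ref{thm:lower} shows that an unregularized method can need $\Omega(\sqrt N)$ steps to reduce $\mu$ by a constant factor.
If instead $\sigma=\rho=\delta/2$, then $\kappa=O(k^4)$, and $\Omega(\kappa^{1/4}\ln(\mu_{\mathrm{start}}/\mu_{\mathrm{end}}))$ steps are needed.
Algorithm~\ref{alg} achieves this reduction of $\mu$ with the same number of steps, up to a constant factor.

\section{Conclusion}\label{sec:conclusion}

Regularization is usually added to an IP method to protect its linear algebra.
We have shown that it also changes the iteration complexity, because it limits the distance over which barrier terms can act together.
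For linear-quadratic control with a fixed stage size, the worst-case number of path-following steps per halving of the barrier parameter is of order $\min\{\sqrt N,\kappa^{1/4}\}$.

The results have three limitations.
The guarantee for nonlinear dynamics is local and concerns the regularized problem.
The constants are conservative, and we have not tested the method numerically.
Finally, the lower bound does not cover one-sided neighborhoods or strongly nonuniform barrier weights, which might allow a better dependence on $\kappa$.

\end{document}
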